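# Deciding the Size of Simple Recurrent Networks for Deterministic Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider simple recurrent networks that read one symbol per step and whose gates take a fixed finite number of values. We give an algorithm that, from a deterministic pushdown automaton, determines the order of the least number of gates needed for its language on inputs of length at most $N$. The answer is always $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$, with constants depending on the language and on the number of values. The algorithm also builds threshold networks of that size. In particular, it is decidable whether a deterministic context-free language can be recognized deterministically in one pass with sublinear memory.

## 1 Introduction

Elman used *simple recurrent networks* as a model of how sentences are processed word by word, and trained them on a grammar with embedded clauses [7]. Moriya and Nishino asked whether these networks are capable enough for natural language [15]. They showed that networks whose gates have a finite range are equivalent to finite automata with output. They also showed that the least network for a minimal automaton with $\phi$ states has size between $C\log\phi$ and $C'\phi$.

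No single network of this kind can therefore handle unbounded center embedding. The question that remains is quantitative: given a grammar, how many gates are needed for its sentences of length at most $N$? The two bounds above do not answer it. They are exponentially far apart, and $\phi$ itself cannot be read off the grammar.

The worst case over all finite automata was studied by Alon, Dewdney and Ott [1], Horne and Hush [12] and Indyk [13], whose networks have size a power of $\phi$. Hewitt et al. attained size $O(\log\phi)$ for Dyck languages of bounded depth [10], and Svete et al. extended their construction to a class of bounded stack languages [19]. Weiss et al. related recurrent networks of limited precision to counter machines [20]. These results do not determine the size needed for an arbitrary given language.

In automata theory, $\phi$ as a function of $N$ is called *automaticity* [9]. Stearns showed how to decide whether it is bounded for a deterministic pushdown automaton [18]. For visibly pushdown automata, a finite transducer can choose a representative of each class of equivalent configurations [2]. Ganardi used this to prove that their languages need constant, logarithmic or linear space in the variable-size sliding window model [8]. For general deterministic pushdown automata, even deciding the equivalence of two configurations requires the theorem of Sénizergues [17].

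Our main result answers the quantitative question, by an algorithm, for every deterministic context-free language. For gates with a fixed finite number of values, the least size is $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$, and one can decide which. The lower bound of Moriya and Nishino is attained in each case. The simplest examples of the three cases are regular languages, $\{a^nb^n\}$, and the nested agreements $\{wcw^R\}$.

Our first construction, in Section 3, computes a number $s$ from the pushdown automaton. Either there are exponentially many inequivalent configurations, or the behavior of a configuration is determined by how often some $s$-state automaton uses each transition while scanning it. The computability of $s$ reduces the problem to a finite search. Section 4 shows how to test each candidate, and turns a successful one into a counter machine.

Section 5 proves that inequivalent configurations are separated by words of linear length, which gives the lower bounds. Section 6 constructs the networks, and Section 7 combines these results.

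## 2 Preliminaries

### 2.1 Simple Recurrent Networks

Let $\Sigma$ and $\Delta$ be finite alphabets and let $f:\Sigma^*\to\Delta$. Recognizing a language is the case $\Delta=\{0,1\}$.

**Definition 2.1** Let $F:\mathbf R\to\mathrm{VAL}$, where VAL is a finite set of reals. A *simple recurrent network* (SRN) of size $n\ge1$ consists of real matrices $W_C,W_I,W_O$ and a vector $h(0)\in\mathrm{VAL}^n$. On input $a_1a_2\cdots$ it computes

$$h(t)=F\big(W_Ch(t-1)+W_Ix(t)\big),\qquad y(t)=F\big(W_Oh(t)\big),$$

where $x(t)$ is the unit vector of $a_t$ and $F$ acts on each coordinate. It *computes $f$ up to length $N$* if, for every input and $1\le t\le N$, $y(t)$ is the unit vector of $f(a_1\cdots a_t)$.

This is the model of [15], counting hidden gates only. A *threshold* SRN has $F(r)=1$ for $r>1$ and $F(r)=0$ otherwise. Since $x(t)$ is a unit vector, $W_I$ can give each hidden gate any bias.

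Let $\mathrm{size}_p(N)$ be the least size of an SRN with $|\mathrm{VAL}|\le p$ that computes $f$ up to length $N$. Let $\phi(N)$ be the least number of states of a Mealy machine that does so. Taking the vectors $h(t)$ as states gives

$$\phi(N)\le p^{\,\mathrm{size}_p(N)}.\tag{1}$$

The *residual* of $f$ after $w$ is the function $v\mapsto f(wv)$. Let $\mathrm{res}(n)$ be the number of distinct residuals with $|w|\le n$.

### 2.2 Pushdown Machines and Counter Machines

**Definition 2.2** A *pushdown machine* $M$ has a finite set $Q$ of states, a stack alphabet $\Gamma$ with a bottom symbol $\bot$, and an initial configuration $q_0\bot$. Each pair $qZ\in Q\Gamma$ is of one of two kinds.

1. A *popping* pair has one $\varepsilon$-rule $qZ\to q'$.
2. A *reading* pair has an output $\lambda(qZ)\in\Delta$ and, for each $a\in\Sigma$, one rule $qZ\xrightarrow{a}q'\gamma$ with $\gamma\in\Gamma^*$.

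The symbol $\bot$ stays at the bottom and occurs nowhere else. After each input symbol, $M$ makes $\varepsilon$-moves until the top pair is a reading pair. The output of this pair after input $w$ is $f_M(w)$, and $\mathrm{Conf}(M)$ is the set of configurations so reached.

Every deterministic pushdown automaton can be put into this form. One first makes it read its whole input [11]. One then contracts the $\varepsilon$-computation from each pair, either to a single pop or into the following reading move.

**Lemma 2.1** *$\mathrm{Conf}(M)$ is effectively regular. Each of its members of stack height $h$ is reached by an input of length $O(h)$.*

*Proof.* The first statement is Büchi's theorem [3]. For the second, cut a computation at the moments after which the stack is always higher. There are at most $h$ such moments. Each piece leads from a pair $qZ$ to some $q'\gamma$ of bounded length without touching the rest of the stack. Replace each piece by a shortest one with the same effect. ∎

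**Definition 2.3** A *counter machine* has a finite control and finitely many counters $n_i\ge0$. It makes one move per input symbol, determined by the symbol, the control state and the values $\min(n_i,4)$. The move changes the state and sets each counter to an integer constant plus a sum of old counters. No old counter is used twice. The output depends on the state.

After $t$ moves all counters are $O(t)$.

### 2.3 Counting Automata

The *profile* of a run of a nondeterministic finite automaton consists of its first state, its last state and the number of uses of each transition.

**Definition 2.4** Let $g$ be a function on a set $K$ of words. A *counting automaton* for $g$ is a finite automaton accepting $K$ such that $g(w)=g(w')$ whenever $w$ and $w'$ have accepting runs with the same profile. If one exists, $g$ is *counted*.

**Lemma 2.2** *The following functions are counted, with a number of states computable from those of the given automata.*

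1. *A function determined by finitely many counted functions on the same set.*
2. *The restriction of a counted function to a regular subset, and a function on $K_1\cup K_2$ that is counted on each $K_i$.*
3. *A function $g$ on $K_1K_2$ such that $g(w_1w_2)$ is determined by $g_1(w_1)$ and $g_2(w_2)$, where $g_i$ is counted on $K_i$.*
4. *A function $g$ on $\pi(K)$, where $\pi$ is a letter-to-letter map and $g\circ\pi$ is counted on $K$.*
5. *The function $w\mapsto g(wy)$, where $g$ is counted and $y$ is fixed. The bound does not depend on $y$.*

*Proof.* Use the usual product, disjoint union, concatenation and relabeling of automata. In the concatenation, remember the states at which the switch took place. The new profile then determines the profiles of the simulated runs. For 5, change the final states; two runs with the same last state can be extended by the same run on $y$. ∎

### 2.4 Tree Representations

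Our *trees* may be infinite. Each node either has a label in $\Delta$ and one child for each symbol of $\Sigma$, or is a leaf labeled by a variable. Nodes are addressed by words of $\Sigma^*$.

Let $S$ be a finite set of variables. A tree is *over $S$* if all its variables lie in $S$. An *$S$-tuple* is a family $t=(t_x)_{x\in S}$ of trees. For $E$ over $S$, we write $Et$ for the result of substituting $t_x$ for each $x$. Substitution into a tuple is componentwise.

The *level* $\mathrm{lev}(T,T')$ is the least depth at which $T$ and $T'$ differ, and is $\infty$ if they are equal. We have

$$\mathrm{lev}(T,T'')\ge\min\{\mathrm{lev}(T,T'),\mathrm{lev}(T',T'')\}.$$

So a finite level $e$ is unchanged if one of the two trees is replaced by a tree whose level with it exceeds $e$.

The next two lemmas are forms of unification of infinite trees; compare [5, 14].

**Lemma 2.3** *Let $H\ne x$ be a tree over $S$, where $x\in S$, and let $H^*$ be the limit of repeatedly substituting $H$ for $x$ in $H$. Then $x$ does not occur in $H^*$, and $\mathrm{lev}(t_x,H^*t)\ge\mathrm{lev}(t_x,Ht)$ for every $S$-tuple $t$.*

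*Proof.* If $H$ is a variable, then $H^*=H$. Otherwise all occurrences of $x$ in $H$ have positive depth, and $H^*t$ arises from $Ht$ by putting $H^*t$ in place of $t_x$ at these occurrences. Hence $e=\mathrm{lev}(t_x,H^*t)$ satisfies $e\ge\min\{\mathrm{lev}(t_x,Ht),e+1\}$. ∎

**Definition 2.5** A *variety* is the empty set, or the set of all $S$-tuples $t$ satisfying some family of equations $Et=E't$ with $E,E'$ over $S$. The *span* of a set of tuples is the least variety containing it.

Intersections of varieties are varieties. So are their inverse images under a map $t\mapsto\sigma t$, where $\sigma$ is a tuple over $S$. Two such maps that agree on a set agree on its span.

**Lemma 2.4** *Every nonempty variety $V$ is $\{\rho t: t\text{ an }S'\text{-tuple}\}$ for some $S'\subseteq S$ and some $S$-tuple $\rho$ over $S'$ with $\rho_x=x$ for $x\in S'$. A chain of varieties has at most $|S|+1$ strict inclusions.*

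*Proof.* If $V$ contains all tuples, take $S'=S$. Otherwise it has an equation with $E\ne E'$. Consider a shallowest node where the two sides differ. Since $V$ is nonempty, one side has a variable $x$ there and the other has a subtree $H\ne x$. By Lemma 2.3, $t_x=H^*t$ on $V$. Substitute $H^*$ for $x$ in all equations and use induction on $|S|$.

In this case $|S'|<|S|$, and $\rho$ pulls the subvarieties of $V$ back injectively to varieties of $S'$-tuples. The bound on chains follows by induction. ∎

In particular, every set of tuples has a subset of at most $|S|+1$ elements with the same span.

For a pushdown machine we use the states as variables and define trees $\langle q\alpha\rangle$ as follows. The tree $\langle q\rangle$ is the leaf $q$. For a rule $qZ\to q'$, put $\langle qZ\alpha\rangle=\langle q'\alpha\rangle$. For a reading pair, $\langle qZ\alpha\rangle$ has root label $\lambda(qZ)$, and a rule $qZ\xrightarrow{a}q'\gamma$ gives it the $a$-subtree $\langle q'\gamma\alpha\rangle$. The tree of a configuration in $\mathrm{Conf}(M)$ is the corresponding residual.

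Let $[Z]$ be the $Q$-tuple $(\langle qZ\rangle)_q$, and let $[q]$ be the $Q$-tuple all of whose components are $q$. Extend this notation to words by substitution. Then every component of $[q\alpha]$ equals $\langle q\alpha\rangle$. A *counting automaton for $M$* is a counting automaton for the function $q\alpha\mapsto\langle q\alpha\rangle$ on $\mathrm{Conf}(M)$.

## 3 Constructing Counting Automata

We now show that $M$ has a counting automaton of computably bounded size unless it has exponentially many residuals. The induction requires a more general setting.

### 3.1 Systems

**Definition 3.1** A *system* is a finite directed graph with a finite set $S_c$ of variables at each vertex $c$. Each edge $e$ from $c$ to $c'$ carries an $S_c$-tuple $[e]$ over $S_{c'}$ in which every variable of $S_{c'}$ occurs. The *width* is $\max_c|S_c|$.

The *value* of a path $w=e_1\cdots e_l$ is $[w]=[e_1]\cdots[e_l]$. It maps tuples at the end of $w$ to tuples at its start. This map is injective, because every variable occurs. We regard the start vertex as part of $[w]$, of its restrictions, and of $[w]t$. A *loop* is a path whose two ends coincide.

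**Definition 3.2** A system is *confluent* if, for any loops $u,v$ at the same vertex, there are $y,y'\in\{u,v\}^*$ with $[uy]=[vy']$.

This is Ore's condition, whose failure classically produces a free subsemigroup. To obtain computable bounds we also need a measure of complexity that survives the elimination of variables.

**Definition 3.3** Let $m\ge|\Sigma|$. A system is *$m$-bounded* if it has at most $m$ vertices and at most $m$ edges, and each vertex $c$ has a set of at most $m$ trees over $S_c$, called *landmarks*, with the following properties.

1. Every variable of $S_c$ is a landmark.
2. If $T$ is a landmark at $c$ and $e$ is an edge from $c$ to $c'$, then $T[e]$ is obtained from some tree $G$ by substituting landmarks at $c'$ for all its variables. Moreover, each variable of $G$ has an occurrence of depth at most $m$.

A family $U=(U_c)$ of varieties is *invariant* if $[e]U_{c'}\subseteq U_c$ for every edge $e$ from $c$ to $c'$. Suppose that its members are nonempty, and take $S'_c$ and $\rho_c$ from Lemma 2.4. Since $\rho_{c'}\in U_{c'}$, we have

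$$[e]\rho_{c'}=\rho_c\,\bar e$$

for a unique $S'_c$-tuple $\bar e$ over $S'_{c'}$. Every variable of $S'_{c'}$ occurs on the left, and hence in $\bar e$. So the tuples $\bar e$ define a system, the *restriction to $U$*.

Two paths with the same ends have the same value in the restriction exactly when their original values agree on $U$. Restriction preserves confluence and does not increase the width. It also preserves $m$-boundedness, with landmarks $T\rho_c$, however complicated $\rho_c$ may be.

**Lemma 3.1** *In a confluent $m$-bounded system of width at most $k$, the function $w\mapsto[w]$ is counted on the paths ending at any given vertex, with a number of states computable from $k$ and $m$.*

The proof is by induction on $k$ and occupies Sections 3.2 and 3.3. There, "counted" always includes a computable bound. Only the bound is computed, not the paths and varieties that the proof chooses. For $k=0$ the value is just the start vertex, and the graph itself is a counting automaton. Assume the lemma for widths below $k$.

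### 3.2 Strongly Connected Systems

**Lemma 3.2** *If the system of Lemma 3.1 is strongly connected, each vertex $c$ has a loop $y_c$ such that $w\mapsto[wy_c]$ is counted on the paths ending at $c$.*

*Proof.* By confluence, any two paths with the same start can be extended to loops with the same value. We call these *common extensions*.

Among the paths starting at $c$, choose $y_c$ so that the span $V_c$ of the single tuple $[y_c]$ is minimal. Every equation satisfied by $[y_c]$ is satisfied by its extensions, so they all have span $V_c$. We may therefore take $y_c$ to be a loop.

Let $e$ be an edge from $c$ to $c'$. Common extensions of $y_c$ and $ey_{c'}$ show that an equation $E=E'$ holds on $V_c$ if and only if $E[e]=E'[e]$ holds on $V_{c'}$. Hence $V$ is invariant, and the restriction to $V$ satisfies

$$E[w]=E'[w]\ \Longrightarrow\ E=E'.\tag{2}$$

Since $[y_c]\in V_c$, it suffices to count $w\mapsto[w]$ in this restriction. We work in it from now on.

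Call a variable $x\in S_c$ *dominant* if, for some path $d$ from $c$, every variable at the end of $d$ occurs in $[d]_x$. Call a tree dominant if it contains a dominant variable. If $[w]_x$ is dominant, so is $x$.

**Case 1: no variable is dominant.** Form a system whose vertices are the pairs $(c,S)$, where $S$ is the set of variables of some $[w]_x$ with $w$ ending at $c$. An edge $e$ from $c$ to $c'$ leads from $(c,S)$ to $(c',S')$. It carries the components of $[e]$ indexed by $S$, and $S'$ is the set of their variables. Keep the landmarks that are over $S$.

This system is confluent and $m2^m$-bounded, and its width is below $k$. A path from $c$ lifts uniquely to a path from $(c,\{x\})$, whose value is $[w]_x$. By induction and Lemma 2.2, each function $w\mapsto[w]_x$ is counted, and so is $w\mapsto[w]$.

**Case 2: some variable is dominant.** By strong connectivity, every vertex has one. The values of paths, together with their ends, form a category. It is cancellative on both sides, by injectivity and (2). Ore's theorem states that a cancellative category in which any two morphisms with the same source have a common right multiple embeds in a groupoid [6, Chapter II]. So we may use inverses of values.

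We first show that if $T$ is dominant and $r,r'$ are paths with the same ends, then

$$T[r]=T[r']\ \Longrightarrow\ [r]=[r'].\tag{3}$$

Choose $d$ so that every variable at its end occurs in $T[d]$. Taking common extensions twice gives $[ry]=[dv]$ and $[r'y]=[dv']$ for some $y,v,v'$. Then $T[d][v]=T[d][v']$, so $[v]=[v']$. Thus $[ry]=[r'y]$, and (2) gives (3).

Call two paths $y,y'$ with a common end *linked* if $T[y]$ is the subtree of $T'[y']$ at a node $\xi$, where $T$ is a dominant landmark, $T'$ is a landmark and $|\xi|\le m$. The two start vertices and the triple $(T,T',\xi)$ determine the fraction $[y'][y]^{-1}$. Indeed, let $\tilde y,\tilde y'$ be linked by the same data, and take common extensions $[y'v]=[\tilde y'\tilde v]$. Their subtrees at $\xi$ give $T[yv]=T[\tilde y\tilde v]$. By (3), $[yv]=[\tilde y\tilde v]$, so the two fractions agree. Consequently, the set $\Phi$ of fractions of linked pairs has at most $m^4(m+1)^m$ elements.

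Fix a vertex $c$. Let $u$ be a shortest loop at $c$ such that no component of $[u]$ is a dominant variable. If there is no such loop, let $u$ be empty. The set of variables that are components of $[w]$ can be updated edge by edge, so $|u|\le m2^m$. We claim that every path $z$ from $c$ satisfies

$$[z]=[u]^j[u']\,\varphi\tag{4}$$

for some $j\ge0$, some prefix $u'$ of $u$ and some $\varphi\in\Phi$.

For large $n$, take common extensions $[zy]=[u^ny'']$. Among all components of this tuple, choose a shallowest occurrence of a dominant variable, say at node $\beta$ of component $x$.

Let $e_1\cdots e_l$ be either of the two paths. Apply Definition 3.3 repeatedly along $\beta$, starting with the landmark $x$. This gives a nondecreasing sequence of prefixes $\beta_0=\varepsilon,\beta_1,\dots,\beta_l$ of $\beta$ such that the subtree of $[e_1\cdots e_i]_x$ at $\beta_i$ is a dominant landmark. By minimality, $\beta$ leaves each tree $G$ at a shallowest occurrence of a variable. Hence $|\beta_{i+1}|\le|\beta_i|+m$.

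Write $\beta_i$ for the sequence of $zy$ and $\beta'_i$ for that of $u^ny''$. If $u$ is empty, then $\beta$ is empty, so $y,y''$ are linked and (4) holds.

Otherwise every dominant variable in $[u^n]$ has depth at least $n$. After $\beta'_{n|u|}$, the word $\beta$ reaches such a variable, at its shallowest occurrence in a landmark. The depth of that occurrence within the landmark is bounded independently of $n$. For large $n$ we therefore have

$$|\beta'_{n|u|}|>m|z|\ge|\beta_{|z|}|.$$

Choose $i<n|u|$ with $|\beta'_i|\le|\beta_{|z|}|<|\beta'_{i+1}|$, and write $u^ny''=z'y'$ with $|z'|=i$. Then $y,y'$ are linked and $[z]=[z'][y'][y]^{-1}$. This proves (4).

By (4), there are at most $(|u|+1)|\Phi|$ cosets $\{[u]^j[z]:j\in\mathbf Z\}$. Take them as the states of an automaton that reads paths from $c$. Choose a representative $g$ of each coset, with the identity for the initial one. Each transition satisfies $g[e]=[u]^jg'$ for an integer $j$ that we fix for that transition. The profile of a run determines the sum of these integers and the last representative, and so it determines $[z]$. A union over $c$ finishes the proof. ∎

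### 3.3 Arbitrary Systems

Call an invariant family $P$ *counted* if, for each $c$, the restriction of $[w]$ to $P_c$ is a counted function of the paths $w$ ending at $c$. The family of empty varieties is counted.

Let $P$ be counted, and let $U$ be a minimal invariant family that properly contains $P$. We show that $U$ is counted, with a bound computable from $k$, $m$ and the bound for $P$. By Lemma 2.4, at most $m(k+1)$ such steps lead to the family of all tuples. This will prove Lemma 3.1.

**Step 1.** For a path $z$ from $a$ to $b$, put

$$K(z)=\{t\in U_b:[z]t\in P_a\},$$

and call $z$ *live* if $K(z)\ne U_b$. Fix $b$ with $P_b\ne U_b$, so that the empty path at $b$ is live. Among the live paths ending at $b$, choose $z$ with $K(z)$ maximal, and let $a$ be its start. Put

$$Y=[z]U_b\setminus P_a,\qquad A=\{w: w\text{ ends at }a\text{ and }wz\text{ is live}\}.$$

The set $Y$ is nonempty. The set $A$ contains the empty path and is closed under taking suffixes. Since $K(wz)\supseteq K(z)$, maximality gives, for every $t\in Y$,

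$$[w]t\notin P\iff w\in A.\tag{5}$$

**Step 2.** At each vertex $c$, intersect $U_c$ with the varieties $K(zy)$ for all paths $y$ from $b$ to $c$. The resulting family is invariant, contains $P$, and differs from $U$ at $b$. By minimality it equals $P$. By Lemma 2.4, a set $B_c$ of at most $k+1$ paths $y$ already gives this intersection. By (5), each $w\in A$ starting at $c$ therefore has some $y\in B_c$ with $zyw\in A$. Again by (5), such a loop $zyw$ maps $Y$ into $Y$.

**Step 3.** Call $w_1,w_2\in A$ *equivalent* if they have the same start and $vw_1\in A\iff vw_2\in A$ for all $v$. By (5), each loop $zyw$ of Step 2 is equivalent to the empty path.

Suppose that $w_1$ and $w_2$ have the same start $c$ and admit the same $y\in B_c$. Apply confluence to $zyw_1$ and $zyw_2$, and cancel $zy$. This gives $[w_1r_1]=[w_2r_2]$, where $r_1,r_2$ are products of these two loops and hence map $Y$ into $Y$. For $t\in Y$, applying (5) to $[r_1]t$ and $[r_2]t$ shows that $w_1$ and $w_2$ are equivalent. So there are at most $m(k+1)$ classes.

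**Step 4.** Form a system whose vertices are these classes, each with the variables and landmarks of its start vertex. Whenever $ew\in A$, put an edge carrying $[e]$ from the class of $ew$ to the class of $w$. Its paths ending at the class of the empty path correspond exactly to $A$. It is confluent and $m^2(k+1)$-bounded, and it is strongly connected by Steps 2 and 3.

Lemma 3.2 gives a loop $y_0$, equivalent to the empty path, such that $w\mapsto[wy_0]$ is counted on $A$. Fix $t\in Y$ and put $t_0=[y_0]t$. Then $[w]t_0\notin P$ exactly when $w\in A$. In particular, $t_0\in U_a\setminus P_a$.

Every path ending at $a$ that is not in $A$ has the form $vew$, where $e$ is an edge, $w\in A$ and $ew\notin A$. The last condition depends only on $e$ and the class of $w$. The tuple $[ew]t_0$ is a counted function of $ew$ and lies in $P$, where the action of $v$ is counted. By Lemma 2.2, $w\mapsto[w]t_0$ is counted on all paths ending at $a$.

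**Step 5.** At each $c$, take the span of $P_c$ and all tuples $[y]t_0$ with $y$ a path from $c$ to $a$. This family is invariant, lies in $U$ and properly contains $P$. So it equals $U$. At most $k+1$ paths $y$ are needed at each vertex. The restriction of $[w]$ to $U_c$ is determined by its restriction to $P_c$ and the corresponding tuples $[wy]t_0$. Thus $U$ is counted, and Lemma 3.1 is proved. ∎

### 3.4 Application to Pushdown Machines

Take a finite automaton for $\mathrm{Conf}(M)$ with one initial and one final state. Form a system with vertices $(i,S)$, where $i$ is a state of this automaton and $S\subseteq Q$. A transition from $i$ to $i'$ on a letter $X$ gives an edge from $(i,S)$ to $(i',S')$. It carries the components of $[X]$ indexed by $S$, and $S'$ is the set of their variables.

The *source* is the initial state with $S=\{q_0\}$, and the *sink* is the final state with $S=\emptyset$. Delete the vertices that lie on no path from source to sink. These paths spell the configurations, and their values are the corresponding trees.

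With the variables as landmarks, the system is $m$-bounded for a computable $m$. Indeed, the least depth of $q'$ in $\langle qZ\rangle$ is the length of a shortest word of an effectively given context-free language.

Let $U_c$ be the span of the values of all paths from $c$ to the sink. This is an invariant family of nonempty varieties. If the restriction to $U$ is confluent, Lemmas 3.1 and 2.2 give a counting automaton for $M$ with a computably bounded number of states.

Otherwise, let $u,v$ be loops at $c$ that violate confluence. By cancellation of common prefixes, the $2^n$ products of $n$ factors $u$ or $v$ define distinct maps on $U_c$. Choose at most $|Q|+1$ paths $y$ to the sink whose values span $U_c$. For one of them, these products $z$ give at least $2^{n/(|Q|+1)}$ distinct tuples $[zy]$. Prefixing a fixed path from the source keeps them distinct. They are then trees of configurations of height $O(n)$, and Lemma 2.1 applies. This proves our first theorem.

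**Theorem 3.1** *From a pushdown machine $M$ one can compute a number $s$ such that either $M$ has a counting automaton with at most $s$ states, or $\mathrm{res}(n)\ge2^{\Omega(n)}$.*

The alternatives exclude each other, since runs of length $O(n)$ have polynomially many profiles.

## 4 Constructing Counter Machines

### 4.1 Testing a Candidate

Let $\mathcal A$ be an $s$-state automaton accepting $\mathrm{Conf}(M)$. We reduce the question whether it is a counting automaton for $M$ to finitely many equivalence tests.

A *swap* replaces a run $xuyvz$ by $xvyuz$, where the possibly empty runs $u$ and $v$ have the same ends. The following fact is known from the theory of Eulerian paths; see [16].

**Lemma 4.1** *Two runs with the same profile are connected by swaps.*

*Proof.* By induction on the length, it suffices to make the first transitions agree. Suppose that the second run begins with $e$, and the first is $wew'$ with $w$ a nonempty loop. Some state of $w'$ lies on $w$. Otherwise the second run would be confined to the states of $w'$ after $e$, and could not use the transitions of $w$. Split $w=uy$ and $ew'=vz$ at such a state, with $v$ beginning with $e$. Now swap $u$ and $v$. ∎

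So $\mathcal A$ is a counting automaton exactly when

$$[xuyvz]=[xvyuz]\tag{6}$$

for all swaps of accepting runs, where each run stands for its label.

Fix four of the five runs, and fix the ends $i_0,i_1$ of the remaining run $r$. It occurs once on each side, so (6) has the form $\sigma[r]t=\sigma'[r]t'$. This says that the pair $([r]t,[r]t')$, a tuple with $2|Q|$ components, lies in a certain variety.

Let $X_j(i)$ be the span of these pairs over all runs $r$ from $i$ to $i_1$ of length at most $j$. Then $X_{j+1}(i)$ is the span of $X_0(i)$ and the images of the $X_j(i')$ under the transitions from $i$ to $i'$. Hence the increasing sequence of families $X_j$ is constant as soon as two consecutive members agree. By Lemma 2.4 it is constant from $j=s(2|Q|+1)$ on.

If (6) fails, we can therefore replace $r$ by a run of length at most $s(2|Q|+1)$ so that it still fails. Do this for the five runs in turn. Only finitely many instances of (6) remain, and each asks whether two configurations have the same residual. Equivalence of deterministic pushdown automata is decidable [17], and we apply this to each output symbol.

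**Theorem 4.1** *It is decidable whether a given finite automaton is a counting automaton for a given pushdown machine.*

### 4.2 Maintaining a Profile

Let $\mathcal A$ be an $s$-state counting automaton for $M$. To a stack word $v$ associate its transition relation in $\mathcal A$, together with the partial map that sends $q$ to $q'$ when $\varepsilon$-moves lead from $qv$ to $q'$. This is a morphism into a finite monoid. Call a nonempty loop of $\mathcal A$ *good* if its label is a stack word with idempotent image. By Ramsey's theorem there is a computable $R$ such that every run of length $R$ on stack symbols contains a good loop.

The counter machine has one counter for each good loop of length at most $R$. Its control holds the current output and an accepting run of length at most $(s+1)(R+2)$, the *skeleton*. A loop with a nonzero counter starts at a state of the skeleton.

Insert each loop as often as its counter says, at the first visit to its state and in a fixed order. The resulting run accepts a configuration. We maintain the invariant that this configuration has the same tree as the actual configuration of $M$. Initially the skeleton is a run on $q_0\bot$. An input symbol is processed as follows.

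1. Write out the loops whose counters are below 4. Write each remaining block $v^n$ as $vv\cdot v^{n-2}$.

2. Apply the reading move of $M$ and the subsequent $\varepsilon$-moves. If they reach a part $v^{n-2}$, then $\varepsilon$-moves have erased the preceding copy of $v$, and by idempotence they erase the whole part. The new configuration therefore has the form
$$w_0v_1^{n_1-2}w_1\cdots v_j^{n_j-2}w_j.$$
The words $w_i$, the list of surviving blocks and the output depend only on what the counter machine sees.

3. By idempotence, $\mathcal A$ also accepts this word with every exponent replaced by $s+2$. Choose an accepting run on it. In each block, some state repeats at two inner boundaries between copies of $v_i$. By idempotence again, the block can be replaced by a run on $v_iv_i$ whose middle state carries a loop labeled $v_i$. This gives a new skeleton and good loops that must be inserted $n_i-4$ times. Set the counters accordingly, adding the numbers that belong to the same loop.

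4. While the skeleton is too long, find a stretch of $R$ stack symbols that contains no first visit to a state. Remove a good loop from it and increment that loop's counter. The set of visited states does not change.

Step 4 and the choice of where to insert the loops do not change the profile, so the invariant is preserved. All choices depend on finite information, and together the steps form one move of Definition 2.3.

**Theorem 4.2** *From a counting automaton for $M$ one can construct a counter machine that computes $f_M$.*

## 5 Constructing Short Separating Words

Distinct residuals give a lower bound on $\phi(N)$ only if they differ on short words. Jančar proved a quadratic bound on the length of such words in a more general setting [14, Theorem 7]. We need a linear bound. We obtain it with his balancing and elimination arguments, which go back to Sénizergues [17].

### 5.1 Decreasing Levels

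**Lemma 5.1** *Let $\mathcal H_1,\mathcal H_2,\dots$ be finite sets of pairs of trees over a finite set $S$. There is a bound, independent of the tuple $t$, on the length of sequences $(E_i,E'_i)\in\mathcal H_i$ whose levels $e_i=\mathrm{lev}(E_it,E'_it)$ are finite and strictly decreasing.*

*Proof.* We use induction on $|S|$. There are finitely many choices for the first pair, so fix it, and let $d=\mathrm{lev}(E_1,E'_1)$. If the two trees have different output labels at a node of depth $d$, then $e_1\le d$ and the sequence has at most $d+1$ members.

Otherwise, at some node of depth $d$, one tree has a variable $x$ and the other has a subtree $H\ne x$. Lemma 2.3 gives $\mathrm{lev}(t_x,H^*t)\ge e_1-d$. This exceeds $e_i$ for $i\ge d+2$. For these $i$, substituting $H^*$ for $x$ in $E_i$ and $E'_i$ preserves $e_i$ and removes a variable. ∎

### 5.2 Balancing

Introduce a function symbol $A_{qZ}$ for each reading pair, with arguments indexed by $Q$, or with no arguments if $Z=\bot$. Define finite terms by $\tau(q)=q$, by $\tau(qZ\alpha)=\tau(q'\alpha)$ for a rule $qZ\to q'$, and by

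$$\tau(qZ\alpha)=A_{qZ}\big((\tau(r\alpha))_{r\in Q}\big)$$

for a reading pair. A rule $qZ\xrightarrow{a}q'\gamma$ gives a *rewriting step* from $T=A_{qZ}((T_r)_r)$ to $T\cdot a=\tau(q'\gamma)((T_r)_r)$. Terms denote trees as in Section 2.4, and levels refer to these trees. A *descent* passes to an immediate subterm.

Choose $D\ge1$ so that each variable occurring in a tree $\langle qZ\rangle$ has an occurrence of depth less than $D$ in it. A term $A((T_r)_r)$ *sinks* along a word if some prefix of the word rewrites $A((r)_r)$ to a variable. Reading this prefix amounts to a descent.

Let $T=A((T_r)_r)$ and $U$ be terms without variables, of finite level $e\ge D$. Let $\xi$ be the first $D$ symbols of a shortest separating word, and suppose that $T$ does not sink along $\xi$. Then $T\cdot\xi=G((T_r)_r)$, where $G$ comes from a fixed finite set.

For each $r$ occurring in the tree of $G$, choose $w_r$ with $|w_r|<D$ and $T\cdot w_r=T_r$. Then $\mathrm{lev}(T_r,U\cdot w_r)>e-D$. For the other $r$, let $w_r$ be empty. The pair

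$$\big(G((U\cdot w_r)_r),\ U\cdot\xi\big)\tag{7}$$

has level $e-D$. We call this step *balancing*, and $U$ its *pivot*.

Start with two terms without variables, of height at most $n$ and of finite level. We proceed in rounds. A round follows a shortest word separating the current pair (7), and has two stages.

1. While the left term is still inside $G$, advance to the point where it sinks. If it does not sink within $D$ symbols, balance at once and end the round. This stage has bounded length. If $G$ is used up, both terms have been obtained from $U$ by boundedly many rewriting steps.

2. Let both terms sink repeatedly. Balance at the earliest moment when one of them, at the start of this stage or just after sinking, fails to sink within the next $D$ symbols. The other term is the new pivot.

The first round has only the second stage. The last round stops when fewer than $D$ symbols remain.

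The pivots lie on one sequence of rewriting steps and descents, which begins at one of the two initial terms and continues through the last round. A round contributes $O(1)$ rewriting steps and some number $j$ of descents, and it lowers the level by $O(1+j)$. A rewriting step raises the height by $O(1)$, and a descent lowers it. If there are $J$ rounds, there are thus $O(n+J)$ descents, and the initial level is $O(n+J)$.

It remains to bound $J$. Write the current term of the sequence as $H((V_r)_r)$, where $H$ is not a variable and $V=A((V_r)_r)$ is a subterm of the initial term. Initially $H=A((r)_r)$. Apply each step to $H$. When $H$ becomes a variable $r$, replace $V$ by $V_r$ and start again. The term $V$ changes at most $n$ times.

Consider a period in which $V$ is fixed. Write $V=V^\circ t$, where $V^\circ$ has distinct variables in place of the subterms at depth $D+1$. There are finitely many possible $V^\circ$. At the $i$th pivot of this period, $H$ has height $O(i)$. All variables of $H((V_r^\circ)_r)$ have depth greater than $D$, and a rewriting step lowers their least depth by at most one. So the rewriting steps in (7) can be performed before $t$ is substituted.

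The $i$th balanced pair of the period is therefore $(E_it,E'_it)$, with $(E_i,E'_i)$ in a finite set depending only on $M$ and $i$. The levels strictly decrease. By Lemma 5.1 each period has $O(1)$ rounds, so $J=O(n+1)$.

Finally, consider two inputs of length at most $n$ with different residuals. Their configurations have height $O(n+1)$, so they are separated by a word of length $O(n+1)$. Hence the two inputs differ in their value under $f_M$, or in the state reached by any Mealy machine that is correct up to a suitable length $O(n+1)$. This establishes the following bound.

**Theorem 5.1** *For every pushdown machine there is a constant $C$ such that $\mathrm{res}(n)\le|\Delta|\,\phi(C(n+1))$ for all $n$.*

## 6 Constructing Simple Recurrent Networks

An SRN evaluates only one hidden layer per symbol. We first implement a move by a circuit of small depth, and then remove the delay.

### 6.1 Implementing Moves by Circuits

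**Lemma 6.1** *There is an absolute constant $\ell$ with the following property. For each pushdown machine, the configurations reached within $N$ input symbols have binary codes, which include the output, such that the next code is computed from the current code and the input symbol by a threshold circuit of depth $\ell$ with $O(N)$ gates. For counter machines, $O(\log N)$ gates suffice.*

*Proof.* Any fixed finite table can be evaluated in a depth independent of the table, by an OR of ANDs.

For a pushdown machine, we replace a sequence of $\varepsilon$-moves by a jump, as in [4]. Number the stack cells from the bottom. Let $J_i$ be the set of cells at which $\varepsilon$-moves stop when started at cell $i$ in the various states, and let $J_0=\emptyset$. Then $|J_i|\le|Q|$ and $J_i\subseteq J_{i-1}\cup\{i\}$. Give cell $i$ the least of $|Q|+1$ colors not used by the cells of $J_{i-1}$. Each $j\in J_i$ is then the highest cell of its color among the first $i$ cells.

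The *record* of a cell contains its symbol, its color and, for each state, the color of the cell and the state in which the $\varepsilon$-moves stop. It is determined by the symbol and the record below. The code consists of the state, the output and $O(N)$ records, padded with blanks. The circuit works as follows.

1. Locate the top cell and read the top two records.
2. Look up the records that replace the top cell, and the color and state at which the $\varepsilon$-moves will stop.
3. Write the new records.
4. Erase every cell that has no cell of that color at or above it.
5. Read the output from the new top cell and state.

Each stage uses $O(N)$ AND, OR and NOT gates of unbounded fan-in, in a depth independent of the machine.

For a counter machine, write the counters in binary with $B=O(\log N)$ bits. Each test $n_i\ge j$ is one threshold gate. A table selects the move, and AND gates select the summands. It remains to add a fixed number $r$ of integers modulo $2^B$, which also handles negative constants.

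Let $\sigma_i$ be the sum of these integers after truncating each to its bits $0,\dots,i$. Compute the tests $\sigma_i\ge j2^i$ for $1\le j\le2r$, with one gate each. Bit $i$ of the sum is the alternating sum of these tests, and takes one more gate. ∎

### 6.2 Removing the Delay

Let $f=f_M$. Take the words of $\Sigma^\ell$ and the empty word as new input symbols, called *blocks*, and put

$$f'(B_1\cdots B_j)=\big(f(B_1\cdots B_jv)\big)_{|v|\le2\ell}.$$

This table is computed by a pushdown machine $M'$. It processes each block in its finite control. With each stack suffix $\alpha$ it stores the labels of all trees $\langle q\alpha\rangle$ down to depth $2\ell$. This information for $Z\alpha$ is determined by $Z$ and the information for $\alpha$.

Each residual of $f'$ is determined by the corresponding residual of $f$. If $M$ has a counting automaton, then $f'$ has polynomially many residuals, and Theorems 3.1, 4.1 and 4.2 construct a counter machine for $f'$. Apply Lemma 6.1 to that counter machine, or otherwise to $M'$. Add copying gates so that the circuit has exactly $\ell$ layers, each reading only the preceding one.

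The hidden unit has three parts.

1. A finite automaton stores the time modulo $\ell$ and the last $2\ell$ symbols, or all symbols if there are fewer. Much as in [15], use one gate per transition and one for time 0. The indicator of each state is then a sum of gates.

2. The layers of the circuit form a ring $L_0,\dots,L_{\ell-1}$, where $L_0$ is the last layer and initially holds the initial code. At time $j\ell$ the finite automaton supplies the $j$th block, which is empty for $j=0$. By induction, $L_0$ holds the code after $j$ blocks at time $(j+1)\ell$. We also copy the table from $L_0$ along the other layers.

3. Let $t=j\ell+i+1$ with $0\le i<\ell$. At time $t-1$, layer $L_i$ holds the table after $\max(j-1,0)$ blocks. At most $2\ell$ further symbols have arrived by time $t$. So $f(a_1\cdots a_t)$ is determined by this table, the state of the finite automaton and $a_t$. Use one AND gate for each such triple.

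Each output gate is an OR of gates of the third part. The first and third parts have constant size.

In the counter case we can also trade size for precision. Let $p'=O(N)$ bound all counter values. Let $F$ clip its argument to $[0,1]$ and round it down to a multiple of $1/p'$. Store a counter $n$ in one gate as $h=n/p'$. The test $n\ge j$ is $F(p'h-j+1)$, selection by a bit $b$ is $F(h+b-1)$, and each sum takes one gate. Boolean gates are obtained from integer arguments. All these values are exact, so the same construction now has constant size. We have shown the following.

**Theorem 6.1** *For every pushdown machine $M$, threshold SRNs of size $O(N)$ compute $f_M$ up to length $N$. If $M$ has a counting automaton, then threshold SRNs of size $O(\log N)$ suffice, and so do SRNs of size $O(1)$ with $|\mathrm{VAL}|=O(N)$. These networks can be constructed from $M$ and $N$.*

## 7 The Size of Simple Recurrent Networks

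Given $M$, we run the following algorithm.

1. Use Stearns's regularity test [18] to decide whether all languages $f_M^{-1}(b)$, $b\in\Delta$, are regular. If so, answer "constant".
2. Compute the number $s$ of Theorem 3.1. Apply Theorem 4.1 to each automaton over $Q\cup\Gamma$ with at most $s$ states. If one is a counting automaton for $M$, answer "logarithmic".
3. Otherwise answer "linear".

In the first case, one finite automaton, and hence one SRN, works for all lengths.

In the second case there are infinitely many residuals. If $\mathrm{res}(n+1)=\mathrm{res}(n)$ for some $n$, no further residual could appear, so $\mathrm{res}(n)\ge n+1$. Theorem 5.1 gives $\phi(N)=\Omega(N)$.

In the third case, Theorems 3.1 and 5.1 give $\phi(N)\ge2^{\Omega(N)}$.

In the last two cases, (1) turns these estimates into lower bounds on the size, and Theorem 6.1 matches them. This proves the main theorem.

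**Theorem 7.1** *Let $M$ be a deterministic pushdown machine and fix $p\ge2$. Exactly one of the following holds for $f_M$, with constants depending on $M$ and $p$.*

1. *$\phi(N)=O(1)$ and $\mathrm{size}_p(N)=\Theta(1)$.*
2. *$\Omega(N)\le\phi(N)\le N^{O(1)}$ and $\mathrm{size}_p(N)=\Theta(\log N)$.*
3. *$\phi(N)=2^{\Theta(N)}$ and $\mathrm{size}_p(N)=\Theta(N)$.*

*There is an algorithm that determines from $M$ which case holds and, given $N$, constructs a threshold SRN of the corresponding size.*

The lower bounds on $\phi$ apply to every deterministic device that reads its input once, whatever its architecture. Together with Theorems 4.2 and 6.1, they give the following consequence.

**Corollary 7.1** *For a deterministic pushdown machine $M$, the following conditions are equivalent, and it is decidable whether they hold.*

1. *Deterministic one-pass devices with $o(N)$ bits of memory compute $f_M$ up to length $N$.*
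2. *A counter machine in the sense of Definition 2.3 computes $f_M$.*
3. *SRNs of constant size with $|\mathrm{VAL}|=O(N)$, and with weights depending on $N$, compute $f_M$ up to length $N$.*

## 8 Conclusion

For gates with a fixed finite number of values, the order of the least simple recurrent network for a deterministic context-free language can be computed from a pushdown automaton for it. It always agrees with the logarithmic lower bound of Moriya and Nishino. A network with sublinear memory can handle such a language only when a counter machine can.

Determinism is needed for both the classification and the algorithm. The context-free language of words $a^{n_1}b\cdots a^{n_r}bca^n$ with $n\in\{n_1,\dots,n_r\}$ has $\log\phi(N)=\Theta(\sqrt N)$, because an automaton must remember a set of integers whose sum is $O(N)$. For a context-free language $L\subseteq\Sigma^*$ with $\Sigma=\{a,b,c\}$, the language

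$$L\#\Sigma^*\ \cup\ \Sigma^*\#\{wcw^R:w\in\{a,b\}^*\}$$

is regular if $L=\Sigma^*$ and needs linear size otherwise. Whether $L=\Sigma^*$ is undecidable [11].

Our algorithm uses the equivalence test for deterministic pushdown automata, and we make no claim that it is efficient. The complexity of the decision problem remains open.

## References

[1] N. Alon, A. K. Dewdney, and T. J. Ott. Efficient simulation of finite automata by neural nets. *Journal of the ACM*, Vol. 38, pp. 495–514, 1991.

[2] V. Bárány, C. Löding, and O. Serre. Regularity problems for visibly pushdown languages. In *Proceedings of STACS*, 2006.

[3] J. R. Büchi. Regular canonical systems. *Archiv für mathematische Logik und Grundlagenforschung*, Vol. 6, 1964.

[4] B. Courcelle. On jump-deterministic pushdown automata. *Mathematical Systems Theory*, Vol. 11, 1977.

[5] B. Courcelle. Fundamental properties of infinite trees. *Theoretical Computer Science*, Vol. 25, 1983.

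[6] P. Dehornoy, F. Digne, E. Godelle, D. Krammer, and J. Michel. *Foundations of Garside Theory*. European Mathematical Society, 2015.

[7] J. L. Elman. Distributed representations, simple recurrent networks, and grammatical structure. *Machine Learning*, Vol. 7, pp. 195–225, 1991.

[8] M. Ganardi. Visibly pushdown languages over sliding windows. In *Proceedings of STACS*, 2019. arXiv:1812.11549.

[9] I. Glaister and J. Shallit. Automaticity III: Polynomial automaticity and context-free languages. *Computational Complexity*, Vol. 7, 1998.

[10] J. Hewitt, M. Hahn, S. Ganguli, P. Liang, and C. D. Manning. RNNs can generate bounded hierarchical languages with optimal memory. In *Proceedings of EMNLP*, 2020. arXiv:2010.07515.

[11] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[12] B. G. Horne and D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. In *Advances in Neural Information Processing Systems 6*, pp. 359–366, 1993.

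[13] P. Indyk. Optimal simulation of automata by neural nets. In *Proceedings of STACS*, pp. 337–348, 1995.

[14] P. Jančar. Equivalence of pushdown automata via first-order grammars. *Journal of Computer and System Sciences*, Vol. 115, 2021. arXiv:1812.03518.

[15] J. Moriya and T. Nishino. 単純回帰ネットワークの計算能力について (On the computational capability of simple recurrent networks). *RIMS Kôkyûroku*, Vol. 1093, pp. 188–193, 1999.

[16] P. A. Pevzner. DNA physical mapping and alternating Eulerian cycles in colored graphs. *Algorithmica*, Vol. 13, 1995.

[17] G. Sénizergues. L(A) = L(B)? Decidability results from complete formal systems. *Theoretical Computer Science*, Vol. 251, 2001.

[18] R. E. Stearns. A regularity test for pushdown machines. *Information and Control*, Vol. 11, pp. 323–340, 1967.

[19] A. Svete, R. S. M. Chan, and R. Cotterell. On efficiently representing regular languages as RNNs. arXiv:2402.15814, 2024.

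[20] G. Weiss, Y. Goldberg, and E. Yahav. On the practical computational power of finite precision RNNs for language recognition. In *Proceedings of ACL*, 2018.
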